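\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\title{Joint Scoring Rules:\\ One Honest Deviation Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert whose conditional predictions guide a decision can profit by steering it towards an action that is easy to predict. Hudson showed that zero-sum competition removes this problem: if the principal follows the most favorable prediction made by any of two or more agents, then every equilibrium selects the best action and predicts its outcome honestly. The original proof first determines the equilibrium scores, then excludes overstatement and understatement by two separate arguments. We give a direct proof with no lemma and no cases. An agent who reports the whole truth has a nonnegative expected score, and the description of the equilibria is the equality case of this inequality. The same proof covers mixed and coarse correlated equilibria.
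\end{abstract}

\section{Introduction}
Predictions from an AI system are useful because people act on them, and for the same reason they can change the events being predicted. This feedback is called performative prediction \citep{perdomo2020}. A natural response is to request a separate prediction for each available action, and to choose an action afterwards. But only the prediction for the chosen action can be scored. A lone predictor can therefore disparage a good action with an uncertain outcome, in order to be scored on a worse action with a predictable one. No symmetric scoring rule prevents this when the decision maker always takes the action that looks best \citep{othman2010}.

\citet{hudson2024} overcame this obstacle by using several predictors. Each is paid its own score minus the average score of the others, and the decision maker follows the most favorable prediction received. The main theorem of that paper (Theorem 2 there) says that honesty is an equilibrium, and that in every equilibrium each predictor ranks the best action first and predicts its outcome honestly.

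\subsection{Our Contribution}
We give a simpler proof of this theorem, for any number $n\ge2$ of agents, any strictly proper score, and any complete and transitive preferences.

The original proof has three stages. A lemma shows that all expected scores are zero in equilibrium. An argument by contradiction then excludes predictions that look better than the best true one, by finding an agent who can correct a prediction while leaving the decision in place. A second argument by contradiction, which relies on the first, excludes understatements of the best action, by finding a correction that causes this action to be chosen.

We replace all three stages with a single deviation, in which an agent discards its report and tells the truth about every action. This earns at least zero whichever action results, so there is no need to control the decision or to ask in which direction a report is wrong. The observation that removes the cases is that \emph{if an honest agent merely breaks even, then the winning prediction appears in every report}. All reports then recommend the same action as the honest one.

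Two supplementary points follow the main proof, which does not depend on them. We allow infinite scores, as the logarithmic rule requires, and we extend the theorem to agents who randomize or correlate their reports.

\subsection{Related Work}
\citet{gneiting2007} survey proper scoring rules. With one expert, the impossibility result of \citet{othman2010} can be avoided by randomizing over all actions \citep{chen2011}, or by tying payment to the principal's utility \citep{oesterheld2020}. Subtracting the average score of the other forecasters goes back to \citet{kilgour2004}, in a setting without decisions. Zero-sum scoring of conditional predictions was proposed informally by \citet{hudson2023}.

The closest work is \citet{hudson2024}, to which both the mechanism and the theorem are due, and which has the only earlier proof of the theorem that we know. We retain its idea that an accurate agent profits from an inaccurate rival. Its lemma on equilibrium scores reappears as one sentence of our proof, and we claim no novelty for that step. More recently, \citet{hudson2026} quote the theorem for two agents and use a sequential version of the mechanism to elicit partitions of the outcome space.

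The general devices we use are standard. Adding up the players' gains from unilateral deviations goes back at least to \citet{nikaido1955}. That a best element of a set remains best in any subset containing it is the consistency condition of \citet{chernoff1954}. That an argument using a fixed deviation extends to coarse correlated equilibria is familiar from \citet{roughgarden2015}. Our proofs do not invoke any outside result.

\section{Background and Definitions}
We use the model of \citet{hudson2024}. There are finite sets $\mathcal A$ of actions and $\mathcal O$ of outcomes, a principal, and $n\ge2$ agents. Action $a$ produces the outcome distribution $q_a\in\Delta(\mathcal O)$, and every agent knows $q=(q_a)_{a\in\mathcal A}$.

A \emph{prediction} is a pair $(a,x)\in\mathcal A\times\Delta(\mathcal O)$. Agent $i$ submits a \emph{report} $p_i\in\Delta(\mathcal O)^{\mathcal A}$, which contains one prediction $(a,p_{i,a})$ for each action. We write $p=(p_1,\dots,p_n)$ for the \emph{profile} of reports, $(r,p_{-i})$ for the profile with $p_i$ replaced by $r$, and $\mathbf q=(q,\dots,q)$ for the honest profile.

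The principal ranks predictions by a complete and transitive preference over their distributions, together with a tie-breaking procedure. Hudson takes the resulting ranking to be strict. We need only that it is complete and transitive, and that predictions for different actions never tie.

The \emph{max} decision rule $M(r)$ selects the action of a best prediction in the single report $r$. The \emph{optimistic-max} decision rule $D(p)$ selects the action of a best prediction in the whole profile $p$. The principal's most preferred action is thus
\[
a^*=M(q).
\]

A scoring rule pays $s(x,o)\in\mathbb R$ when the distribution $x$ is predicted and $o$ occurs. Write $s(x,y)=\sum_o y_o\,s(x,o)$ for its expectation under $y$. We assume that $s$ is \emph{strictly proper}, meaning that $s(x,y)<s(y,y)$ whenever $x\ne y$. Under the associated \emph{zero-sum} scoring rule, the expected score of agent $i$ is
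\begin{equation}\label{eq:score}
u_i(p)=s(p_{i,a},q_a)-\frac1{n-1}\sum_{j\ne i}s(p_{j,a},q_a),
\qquad\text{where } a=D(p).
\end{equation}
These scores sum to zero at every profile. Hudson also assumes that $s$ is symmetric, which we do not need, and permits an additive constant, which does not affect incentives.

A profile $p$ is an \emph{equilibrium} if $u_i(p)\ge u_i(r,p_{-i})$ for every agent $i$ and report $r$. The scoring rule and decision rule are together \emph{quasi-strictly proper} if, for every $q$, the profile $\mathbf q$ is an equilibrium, and every equilibrium $p$ satisfies $D(p)=a^*$ and $p_{j,a^*}=q_{a^*}$ for all $j$.

\section{Theoretical Results}
We first illustrate the deviation on the example that \citet{hudson2024} takes from \citet{othman2010}. Let $q_{a_1}=(\frac12,\frac12)$ and $q_{a_2}=(\frac14,\frac34)$. The principal maximizes the probability of the first outcome, and two agents compete under the log score. They can bring about the inferior action $a_2$ by both understating $a_1$ as $(\frac15,\frac45)$, or by both overstating $a_2$ as $(\frac34,\frac14)$. Either way, both score zero. An agent who switches to the report $q$ changes the decision and earns $\log\frac54$ in the first situation, and leaves the decision in place and earns $\frac12\log3$ in the second. One deviation defeats both lies, and the proof has no need to tell them apart.

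\begin{theorem}[\citealp{hudson2024}]\label{thm:main}
For every $n\ge2$, a zero-sum scoring rule with the optimistic-max decision rule is quasi-strictly proper. Moreover, every equilibrium $p$ satisfies $M(p_j)=a^*$ for every agent $j$.
\end{theorem}

\begin{proof}
Against honest opponents, a report $r$ that leads to action $a$ earns $s(r_a,q_a)-s(q_a,q_a)\le0$, and the report $q$ earns $0$. So $\mathbf q$ is an equilibrium.

Now let $p$ be any equilibrium. For each agent $i$, writing $b=D(q,p_{-i})$, we have
\begin{equation}\label{eq:key}
u_i(p)\;\ge\;u_i(q,p_{-i})\;=\;\frac1{n-1}\sum_{j\ne i}\bigl[s(q_b,q_b)-s(p_{j,b},q_b)\bigr]\;\ge\;0.
\end{equation}
The left sides sum to zero over $i$, so equality holds throughout, and strict properness gives $p_{j,b}=q_b$ for all $j\ne i$. Thus all reports in $(q,p_{-i})$ make the same prediction for the chosen action $b$. This prediction is best in the whole profile, so it is best in each report:
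\[
M(p_j)=b=M(q)=a^*\qquad\text{for all } j\ne i.
\]
Since $i$ was arbitrary and $n\ge2$, every agent $j$ has $M(p_j)=a^*$ and $p_{j,a^*}=q_{a^*}$. Finally, $D(p)$ is by definition one of the actions $M(p_j)$, so $D(p)=a^*$.
\end{proof}

Each half of the mechanism has one job in this argument. The scoring rule forces an honest agent's rivals to agree with it about the chosen action. The decision rule turns that agreement into agreement about which action is best.

Hudson's verbal description of quasi-strict properness also asks for a weak incentive to be honest about all actions. This is the first equality in \eqref{eq:key}: in every equilibrium, the fully honest report is a best response for every agent.

\subsection{Infinite Scores}
Scores in the model are real numbers, but the log score equals $-\infty$ when an outcome predicted to be impossible occurs. One remedy is to admit only reports with finite expected scores. The proof then applies as written, since $q$ is such a report.

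We can also admit all reports. Let $s$ take values in $[-\infty,\infty)$, with $0\cdot(-\infty)=0$ and with $s(y,y)$ finite for every $y$. Where \eqref{eq:score} has the undefined form $-\infty+\infty$, assign it any value in $[-\infty,0]$. Theorem~\ref{thm:main} still holds. The first paragraph of the proof and the inequalities \eqref{eq:key} are unchanged. The remainder needs $u_i(p)=0$ for only two agents $i$, since every $j$ differs from one of them. To find these agents, count those with $s(p_{i,a},q_a)=-\infty$ at $a=D(p)$. If there are none, the scores sum to zero as before. There cannot be exactly one, as that agent would have $u_i(p)=-\infty$, contrary to \eqref{eq:key}. If there are at least two, each has $u_i(p)\le0$ by the convention, and hence $u_i(p)=0$ by \eqref{eq:key}.

\subsection{Stochastic Reports}
The report $q$ can be submitted without knowing what anyone else will say, so the argument survives randomization by the agents. For this subsection, assume that the functions $u_i$ are bounded and measurable. A random profile $p$ is a \emph{coarse correlated equilibrium} \citep{moulin1978} if $\mathbb E\,u_i(p)\ge\mathbb E\,u_i(r,p_{-i})$ for every agent $i$ and every fixed report $r$. Mixed equilibria and correlated equilibria are special cases.

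\begin{theorem}
For every $n\ge2$, under a zero-sum scoring rule and the optimistic-max decision rule, every coarse correlated equilibrium almost surely satisfies $D(p)=M(p_j)=a^*$ and $p_{j,a^*}=q_{a^*}$ for all $j$.
\end{theorem}

\begin{proof}
Properness gives $u_i(q,p_{-i})\ge0$ at every profile, so
\[
\mathbb E\,u_i(p)\ge\mathbb E\,u_i(q,p_{-i})\ge0 .
\]
The left sides sum to zero. Hence, almost surely, $u_i(q,p_{-i})=0$ for all $i$. The proof of Theorem~\ref{thm:main} derives the stated conclusions from these equalities alone.
\end{proof}

\section{Discussion and Future Direction}
The proof asks little of the agents. They need not find best responses or work out how to move the decision. As long as none of them would gain by switching to the whole truth, the principal takes the best action and receives honest predictions about it.

The assumption that all agents know $q$ remains essential to our argument, because it makes the deviation available to each of them. Hudson raises the question of agents with different information, and we do not answer it here. A natural next step is to determine when such agents still have a report that guarantees a nonnegative expected score, and what equality in that guarantee implies.

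\end{document}
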